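\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,enumitem,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{remark}[equation]{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}{\mathcal P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Polynomial-Time Recovery from Partial Trajectories]{Polynomial-Time Recovery of Randomly Oriented Linear Dynamics from Nearly the Fewest Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An unknown matrix $A\in\R^{n\times n}$ drives $m$ trajectories from an unknown rank-$r$ initial-state matrix $X_0$. Each trajectory is recorded on its own fixed set of coordinates at times $0,\ldots,T$. By a count due to Gong, generic identifiability requires $rT\ge n$ and on the order of $n^2/T+m\lceil r/T\rceil$ sensors in total. For $T\le n$, we give an algorithm that meets both bounds up to polylogarithmic factors and uses polynomially many operations. It succeeds with high probability when the sensors are random, $X_0$ has Gaussian factors, and $A$ is a uniformly random rotation of any matrix with spectrum in the unit disc and polynomially bounded inverse eigenvalue gaps and eigenvector condition number. The eigenvalues are unknown and may lie anywhere in the disc, and rescaled Gaussian matrices are included. The algorithm builds polynomial filters adaptively and reduces the problem to static matrix completion at rank about $n/T$. It tolerates noise that is exponentially small in $T\log n$, and we show that exponentially small noise is necessary for dissipative systems.
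\end{abstract}

\maketitle

\section{Introduction}

Many experiments can follow a process for a long time but at only a few locations. Examples include environmental sensor networks and repeated recordings from subsets of a neural population. The hope is that a long record makes up for a small number of sensors. Dynamical sampling \cite{ADK} makes this exchange precise when the evolution operator is known.

Gong \cite{Gong} studied the exchange when the operator is unknown as well. The data are
\begin{equation}\label{eq:model}
y_t^{(i)}=S_iA^tx_0^{(i)},\qquad i=1,\ldots,m,\quad t=0,\ldots,T,
\end{equation}
where $S_i$ selects a fixed set $\Omega_i$ of coordinates and $X_0=[x_0^{(1)},\ldots,x_0^{(m)}]=UV^\top$ has rank $r$. That paper derives lower bounds on the number of sensors and gives reconstruction formulas when $r$ trajectories are observed in full. For sparse random sensors it proposes a nonconvex least-squares method, without a recovery guarantee.

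The lower bounds allow the sensor count to fall like $n^2/T$. We ask whether an efficient algorithm can realize this saving. The obvious methods do not. Completing each state matrix separately takes on the order of $r(n+m)$ sensors, whatever the horizon. Prony's method on one trajectory needs $T\ge n$. Guarantees for Hankel completion require incoherence, which fails when many modes decay (Remark~\ref{rem:coherence}).

We show that the saving can be realized. The starting point is that a polynomial $\phi$ of degree at most $T$ turns the data into the entries of $\phi(A)X_0$ on the same sampling pattern. If $\phi$ suppresses all but about $n/T$ modes, this matrix can be completed. No single filter serves all systems, and rapidly decaying modes stay hidden until slower ones have been removed to exponential accuracy. The algorithm therefore learns its filters as it goes.

\subsection{Main contributions}
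\begin{enumerate}[leftmargin=2em]
\item Under the random model of Assumption~\ref{ass:random}, and for $T\le n$, we recover $(A,X_0)$ in polynomially many operations from
\[
O\bigl((n^2/T+m\lceil r/T\rceil)\log^4K\bigr)
\]
random sensors, provided $rT\ge Cn\log^4K$ (Theorem~\ref{thm:main}). Here $K$ is a polynomial in $n$, $m$ and a spectral condition number. Both requirements are necessary up to the factor $\log^4K$. The result covers the Gaussian ensemble used in the experiments of \cite{Gong} (Corollary~\ref{cor:gauss}).
\item We give a deterministic reduction of the dynamical problem to matrix completion at rank $O(n\log K/T)$. It applies to any system and pattern that satisfy four stated conditions (Theorem~\ref{thm:det}).
\item In the random model, we prove that one sampling pattern completes \emph{every} real combination of that many modes, and admits no spurious low-rank fit (Theorem~\ref{thm:conditions}). This uniformity lets the algorithm reuse the same sensors in all of its rounds.
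\item The algorithm needs $O(T\log K+\log(1/\eps))$ correct digits in the data to reach accuracy $\eps$. For dissipative systems, we prove a lower bound of the same exponential type that holds for every estimator (Proposition~\ref{prop:precision}).
\end{enumerate}
For example, if $m=n$, $r=n/2$ and $T=\sqrt n$, then $O(\sqrt n\log^4K)$ sensors per trajectory suffice, whereas separate completion of the state matrices needs a constant fraction of all coordinates.

\subsection{Related work}
\subsubsection{Learning an operator from space--time samples}
Tang \cite{Tang} recovers unknown convolution operators by Prony-type methods. The closest algorithmic result is due to K\"ummerle, Maggioni and Tang \cite{KMT}. They recover a full-rank $A$ from $O(\mu_0n^2\log(nT))$ entries of its powers, where $\mu_0$ is the coherence of a block Hankel matrix. There $X_0=I$ is known, the sampled entries are redrawn at every time, and convergence is local. Here $X_0$ is unknown, the sensors are fixed, no initial guess is needed, and Hankel coherence plays no role.

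Classical realization theory \cite{HK} and algebraic methods for fiber-sampled tensors \cite{SD} use fully observed blocks, which we do not assume. Combining partial recordings has also been studied for stochastic systems \cite{NTM} and for systems with inputs \cite{ZCL}.

\subsubsection{Matrix completion and filtering}
Our model for the orientation of $A$ parallels the random orthogonal model of Cand\`es and Recht \cite{CR}. We use Gross's golfing construction \cite{Gross} in the form given by Recht \cite{Recht}. Hankel completion for sums of exponentials was analyzed in \cite{CC}.

Several steps of the algorithm are borrowed. Filtering, estimating and subtracting is the scheme of sparse Fourier algorithms \cite{HIKP}, and adaptive filters appear in \cite{KVZ}. Our filters are built from Christoffel functions \cite{Nevai}. Doubling weights after a failed trial is Clarkson's technique \cite{Clarkson}, and extracting eigenvalues by contour integration follows \cite{SS}.

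\subsection{Paper organization}
Section~\ref{sec:setting} states the assumptions and the necessary conditions. Section~\ref{sec:alg} describes the algorithm and its deterministic guarantee. Section~\ref{sec:random} contains the results for random sensors. All proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\subsection{Observation model and modes}
Let $\Omega=\{(k,i):k\in\Omega_i\}\subseteq[n]\times[m]$. Each element of $\Omega$ is a \emph{sensor}. Let $P_\Omega$ set the entries outside $\Omega$ to zero. We observe
\[
Y_t=P_\Omega(A^tX_0+\Xi_t),\qquad \|\Xi_t\|_F\le\eta,\qquad t=0,\ldots,T,
\]
where the real matrices $\Xi_t$ are otherwise arbitrary. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and entrywise maximum norms.

Call a real matrix $A$ \emph{$\kappa$-regular} if $A=R\diag(\lambda_1,\ldots,\lambda_n)R^{-1}$ with
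\[
|\lambda_j|\le1,\qquad |\lambda_j-\lambda_l|\ge1/\kappa\quad(j\ne l),\qquad \|R\|,\ \|R^{-1}\|\le\kappa .
\]
Put $B=R^{-1}X_0$. The \emph{modes} are the matrices $M_j=Re_je_j^\top B$. They have rank at most one and satisfy $A^tX_0=\sum_j\lambda_j^tM_j$. Conjugate eigenvalues have conjugate modes. Hence the real and imaginary parts of a combination of $u$ modes are combinations of at most $2u$ modes, with no increase in the largest coefficient. For $J\subseteq[n]$, let $R_J$ consist of the columns of $R$ indexed by $J$, and $B_J$ of the corresponding rows of $B$.

\begin{assume}\label{ass:random}
We have $A=QA_\circ Q^\top$ and $X_0=UV^\top$. The matrix $A_\circ$ is an arbitrary unknown $\kappa$-regular matrix, $Q$ is Haar distributed on $O(n)$, and $U\in\R^{n\times r}$, $V\in\R^{m\times r}$ have independent standard Gaussian entries. The matrices $Q,U,V$ and the pattern $\Omega$ are independent.
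\end{assume}

Running time is counted in \emph{operations}. An operation is an arithmetic step, a comparison, or a call to one of three standard routines: the singular value decomposition, root finding for a univariate polynomial, and nuclear norm minimization with prescribed entries, which is a semidefinite program.

\subsection{Necessary measurements and precision}
By \cite[Section~2]{Gong}, the differential of the measurement map can be injective only if
\begin{equation}\label{eq:lower}
rT\ge n,\qquad |\Omega|\ge\max\bigl\{n^2/T,\ m\lceil r/(T+1)\rceil\bigr\}.
\end{equation}
If \eqref{eq:lower} fails, the constant-rank theorem shows that almost no pair $(A,X_0)$ is identifiable.

When the dynamics are dissipative, saving sensors also costs precision. Related exponential obstructions for noise-driven systems appear in \cite{TP}.

\begin{proposition}\label{prop:precision}
Let $A$ be $\kappa$-regular with spectral radius at most $\beta<1$. For every $X_0$ and every nonempty $\Omega$, there is a real matrix $E$ with $\|E\|_F=(1-\beta)/(2\kappa^2)$ such that, for all $t\ge0$,
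\[
\bigl\|P_\Omega\bigl((A+E)^tX_0-(A-E)^tX_0\bigr)\bigr\|_F\le 2\kappa^2\|X_0\|_F\Bigl(\frac{1+\beta}2\Bigr)^{n^2/|\Omega|}.
\]
\end{proposition}

Thus noise of this size can make $A+E$ and $A-E$ indistinguishable at every horizon.

\begin{remark}\label{rem:coherence}
Let $A$ be normal, with at least half of its eigenvalues of modulus at most $1/2$. In the matrix with block rows $I,A,\ldots,A^{L-1}$, the leverage scores of the first $n$ rows sum to $\operatorname{tr}(\sum_{t<L}(A^t)^\top A^t)^{-1}\ge3n/8$. A rank-$n$ block Hankel matrix with this column space therefore has coherence at least $3L/8$. This cancels the gain that coherence-based bounds would draw from a longer horizon.
\end{remark}

\section{Adaptive filtering and deterministic recovery}\label{sec:alg}

In this section $m,T\le n$ and $K\ge\max\{n,1000\}$. For a large absolute constant $C_1$, set
\begin{equation}\label{eq:param}
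\ell=\lceil C_1\log K\rceil,\quad \tau=2^{-\ell/4},\quad d=\lfloor T/\ell\rfloor,\quad s=\lceil48n/d\rceil,\quad h=K^{-4}.
\end{equation}
We assume $T\ge\ell$. Then $\log K\le s=O(n\log K/T)$.

\subsection{Filters with small support}
The algorithm maintains a finite set of points in the plane, called \emph{nodes}. Each node $g$ has an uncertainty $\delta_g>0$ and a weight $w_g>0$. Write $\bar\delta=\max_g\delta_g$ and $W=\sum_gw_g$, and let $D_g$ be the closed disc of radius $5h$ about $g$. The following lemma holds for all positions and uncertainties of the nodes.

\begin{lemma}\label{lem:filter}
Suppose the nodes lie in $\{|z|\le2\}$. In polynomially many operations one can compute a polynomial $\phi$ of degree less than $T$, a set $\Sigma$ of nodes, and a node $g_*\in\Sigma$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\delta_g|\phi|\le2$ on $D_g$ for every node $g$, and $\delta_{g_*}|\phi|\ge1/2$ on $D_{g_*}$;
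\item $\delta_g|\phi|\le\tau^4$ on $D_g$ for every $g\notin\Sigma$;
\item either $\sum_{g\in\Sigma}w_g\le16W/d$, or $\Sigma$ lies within distance $5K^{-2}$ of $g_*$;
\item $\bar\delta\,|\phi(z)|\le K^{3T}$ for $|z|\le2$.
\end{enumerate}
\end{lemma}

\subsection{The algorithm}
A node is either \emph{open}, meaning that an undiscovered eigenvalue may be nearby, or \emph{found}, in which case it approximates an eigenvalue and carries an estimate $\widehat M_g$ of its mode. Let $\eps_0\in(0,1)$ be the working accuracy.

\begin{algorithm}[ht]
\caption{Recovery by filtering and completion}\label{alg}
\small
Start with the points of $h(\mathbb Z+\mathrm i\mathbb Z)$ in $\{|z|\le2\}$ as open nodes, with $\delta_g=w_g=1$. While $\bar\delta>\eps_0$, perform the following round.
\begin{enumerate}[leftmargin=2em]
\item Compute $\phi,\Sigma,g_*$ from Lemma~\ref{lem:filter}.
\item For $\nu=0,1$, write $z^\nu\phi(z)=\sum_ta_tz^t$ and form
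\[
Y^{(\nu)}=\sum_ta_tY_t-\sum_{g\text{ found},\ g\notin\Sigma}g^\nu\phi(g)\,P_\Omega\widehat M_g .
\]
\item Complete $\re Y^{(\nu)}$ and $\im Y^{(\nu)}$ to real matrices of least nuclear norm with the same entries on $\Omega$. Take these as the real and imaginary parts of $Z_\nu$.
\item The round \emph{fails} if $\Sigma$ contains more than $s$ found nodes, or if one of the four completions has $\sigma_{2s+1}>\tau^2$. In that case double $w_g$ for all $g\in\Sigma$ and go to the next round.
\item Otherwise apply test \eqref{eq:accept}. If it rejects, delete $g_*$. If it accepts, replace all nodes within $10h$ of $\widehat\lambda$ by one found node $g=\widehat\lambda$. Give it their total weight, and set $\widehat M_g=\widehat M$ and $\delta_g=h\delta_{g_*}$.
\end{enumerate}
At the end, let the columns of $\widehat R$ be columns of largest norm, one from each $\widehat M_g$. Return $\widehat A=\re(\widehat R\diag(g)\widehat R^{-1})$ and $\widehat X_0=\re\sum_g\widehat M_g$.
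\end{algorithm}

Step 5 extracts one mode by a regularized contour integral. Put $G(z)=zZ_0-Z_1$ and
\[
H(z)=Z_0G(z)^*\bigl(G(z)G(z)^*+\tau^2I\bigr)^{-1}Z_0 .
\]
With $N=\lceil20(T\log K+\log(1/\eps_0)+\ell)\rceil$, define
\[
\Phi_\nu(\varrho)=\frac1N\sum_{\zeta^N=\varrho^N}\zeta^{\nu+1}H(g_*+\zeta),\qquad \nu=0,1,\quad\varrho\in\{2h,4h\}.
\]
The test accepts if
\begin{equation}\label{eq:accept}
\|\Phi_0(2h)\|_F\ge3\sqrt\tau\quad\text{and}\quad\|\Phi_\nu(2h)-\Phi_\nu(4h)\|_F\le\sqrt\tau\quad(\nu=0,1).
\end{equation}
It then returns
\[
\widehat\lambda=g_*+\frac{\operatorname{tr}(\Phi_0(2h)^*\Phi_1(2h))}{\|\Phi_0(2h)\|_F^2},\qquad \widehat M=\frac{\Phi_0(2h)}{\phi(\widehat\lambda)} .
\]

\subsection{Deterministic guarantee}
We use four conditions on $(A,X_0,\Omega)$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item The matrix $A$ is $K$-regular and $\|X_0\|\le K$.
\item If $|J|\le100s$, then $B_J$ has full row rank and $\sigma_{\min}(B_J)\ge1/K$.
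\item If $F$ is real and is a combination of at most $100s$ modes, then every real $Z$ satisfies
\[
\|Z-F\|_F\le K(\|Z\|_*-\|F\|_*)_++K\|P_\Omega(Z-F)\|_F .
\]
\item If $F=\sum_j\alpha_jM_j$ is real, $\max_j|\alpha_j|\le2$, and $\|P_\Omega(F-Z)\|_\infty\le2\tau^2$ for some real $Z$ of rank at most $4s$, then at most $40s$ of the $|\alpha_j|$ exceed $\tau$.
\end{enumerate}
Condition (A3) says that sparse combinations of modes can be completed stably. Condition (A4) says that a combination with many significant modes cannot imitate a low-rank matrix on $\Omega$.

\begin{theorem}\label{thm:det}
Assume \textup{(A1)--(A4)}. There is an absolute constant $C$ such that, if $\eps_0\le K^{-C}$ and $\eta\le\eps_0K^{-4T}$, Algorithm~\ref{alg} stops after a number of operations polynomial in $K$ and $\log(1/\eps_0)$, and
\[
\|\widehat A-A\|_F+\|\widehat X_0-X_0\|_F\le K^C\eps_0 .
\]
\end{theorem}

\section{Recovery from nearly the fewest sensors}\label{sec:random}

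The filters depend on the data, so a completion theorem for one fixed matrix would not suffice. The next result supplies the required uniformity.

\begin{theorem}\label{thm:conditions}
Suppose Assumption~\ref{ass:random} holds, $r\le m\le n$, $\ell\le T\le n$, and $K\ge(10nm\kappa)^3$. For a sufficiently large absolute constant $C_2$, suppose that
\[
r\ge C_2s\log K,\qquad p:=C_2s\log^3K/m\le1/2 .
\]
Let $\Omega$ contain each pair independently with probability $p$. With probability $1-O(K^{-2})$, conditions \textup{(A1)--(A4)} hold for $\Omega$ and for every pattern containing it.
\end{theorem}

We now allow any number of trajectories. Algorithm~\ref{alg} is run on the first $m_0$ of them, and the other initial states are then obtained by least squares.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumption~\ref{ass:random} holds and put $K=(10nm\kappa)^3$. Let $r\le m_0\le\min\{m,n\}$, and assume
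\[
T\le n,\qquad rT\ge Cn\log^4K .
\]
Let the $\Omega_i$ be independent uniformly random subsets of $[n]$ with prescribed sizes
\[
|\Omega_i|\ge\frac{Cn^2\log^4K}{m_0T}\quad(i\le m_0),\qquad |\Omega_i|\ge C\Bigl\lceil\frac rT\Bigr\rceil\log^2K\quad(i>m_0).
\]
Then the following holds with probability at least $1-1/K$. For every $\eps\in(0,1)$ and all noise of level $\eta\le\eps K^{-CT}$, a deterministic algorithm that is given the data and $r,\kappa,\eps$ returns $(\widehat A,\widehat X_0)$ with
\[
\|\widehat A-A\|_F+\|\widehat X_0-X_0\|_F\le\eps .
\]
It uses a number of operations polynomial in $n$, $m$, $\kappa$ and $\log(1/\eps)$.
\end{theorem}

The smallest admissible sizes give $|\Omega|=O((n^2/T+m\lceil r/T\rceil)\log^4K)$, within a factor $O(\log^4K)$ of \eqref{eq:lower}. The number of sensors does not depend on $\eps$, so noiseless data determine $(A,X_0)$ to arbitrary accuracy. If $m=O(n)$, all trajectories may be sampled at a common rate. In that case the smallest admissible pattern has $n^2/|\Omega|$ of order $T/\log^4K$. For spectral radius bounded away from one, the exponents in Theorem~\ref{thm:main} and Proposition~\ref{prop:precision} then agree up to logarithmic factors.

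\begin{corollary}\label{cor:gauss}
Let $\Gamma$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Replace the hypothesis on $A$ in Assumption~\ref{ass:random} by either of the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $A$ is $\Gamma$ rescaled to have spectral radius $\gamma\in(0,1]$.
\item $A=QA_\circ Q^\top+\gamma\Gamma$, where $A_\circ$ is any real matrix with $\|A_\circ\|\le1/2$, and $0<\gamma\le1/8$.
\end{enumerate}
Then Theorem~\ref{thm:main} holds with $\kappa=(n/\gamma)^{O(1)}$ and success probability $1-O(1/n)$.
\end{corollary}

\begin{remark}
The polynomial bounding the running time has high degree, and we make no claim of practical speed. We count operations and do not carry out a rounding-error analysis. For a fixed matrix $A$ in a fixed basis, Theorem~\ref{thm:det} still applies, but we have verified \textup{(A3)} and \textup{(A4)} only under random orientation.
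\end{remark}

\appendix

\section{Proof of the precision bound}

\begin{proof}[Proof of Proposition~\ref{prop:precision}]
Let $T_0=\lfloor(n^2-1)/|\Omega|\rfloor$. On the sphere $\|E\|_F=(1-\beta)/(2\kappa^2)$, which has dimension $n^2-1$, consider the map
\[
E\mapsto\bigl(P_\Omega((A+E)^tX_0)\bigr)_{1\le t\le T_0}.
\]
Its target has dimension at most $n^2-1$. By the Borsuk--Ulam theorem it takes the same value at some $E$ and $-E$. The observations then agree for $t\le T_0$. For later times we have $t\ge n^2/|\Omega|$. Since $\|R^{-1}(A\pm E)R\|\le(1+\beta)/2$, we have $\|(A\pm E)^t\|\le\kappa^2((1+\beta)/2)^t$, and the claim follows.
\end{proof}

\section{Proofs for the algorithm}

From now on, $a\lesssim b$ means $a\le K^Cb$, and $O_K(b)$ denotes a quantity of Frobenius norm $\lesssim b$. The exponent $C$ is absolute and does not depend on $C_1$. We choose $C_1$ so large that $\tau^{-1/2}$ exceeds each of the finitely many powers of $K$ that arise in this way. Under (A1) and (A2), $K^{-2}\le\|M_j\|_F\le K^3$, and the modes are linearly independent.

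\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Put $\omega_g=\delta_g^{1/\ell}$. We first find a polynomial $\psi_0$ of degree less than $d$ such that $\max_g\omega_g|\psi_0(g)|=1$ and the set
\[
\Sigma_0=\{g:\omega_g|\psi_0(g)|>1/4\}
\]
is a single node or has weight at most $16W/d$.

If there are at most $d$ nodes, take a scaled Lagrange polynomial. Otherwise let $f_1,\ldots,f_d$ be an orthonormal basis of the polynomials of degree less than $d$ for the norm $\|f\|^2=W^{-1}\sum_gw_g\omega_g^2|f(g)|^2$. The function $\chi(g)=\omega_g^2\sum_a|f_a(g)|^2$ has weighted mean $d$. Let $g_0$ maximize it, and set
\[
\psi_0=\frac{\omega_{g_0}}{\chi(g_0)}\sum_a\overline{f_a(g_0)}\,f_a .
\]
By Cauchy--Schwarz, $\omega_g|\psi_0(g)|\le1$, with equality at $g_0$. Also $\|\psi_0\|^2=1/\chi(g_0)\le1/d$. Markov's inequality gives the bound on the weight of $\Sigma_0$.

We next pass from nodes to discs. Let $b=K^{-2}$. For $\psi=c\prod_a(z-a)$ of degree less than $d$, put $\psi^\sharp(z)=|c|\prod_a\max\{|z-a|,b\}$. Expanding the product gives
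\begin{equation}\label{eq:osc}
|\psi(z)-\psi(g)|\le\theta\,\psi^\sharp(g)\quad(z\in D_g),\qquad\theta=(1+5h/b)^d-1 .
\end{equation}
Here $(1+\theta)^\ell\le e^{5T/K^2}\le1.01$, so $\ell\theta\le0.01$.

Let $g_*$ maximize $\omega_g\psi_0^\sharp(g)$. Form $\psi$ by deleting from $\psi_0$ all factors $z-a$ with $|a-g_*|<b$, and normalizing so that $\omega_{g_*}|\psi(g_*)|=1$. Replacing a factor $\max\{|z-a|,b\}$ by $b$ preserves its value at $g_*$ and does not increase it elsewhere. Hence $\omega_g\psi^\sharp(g)\le1$ for all $g$.

Let $\Sigma=\{g:\omega_g|\psi(g)|>1/4\}$. If no factor was deleted, then
\[
1\le\omega_{g_*}\psi_0^\sharp(g_*)=\omega_{g_*}|\psi_0(g_*)|\le1,
\]
so $\Sigma=\Sigma_0$. If a factor was deleted, its removal contributes a factor of at most $1/4$ at each node farther than $5b$ from $g_*$. Such nodes lie outside $\Sigma$. This proves (iii).

Set $\phi=\psi^\ell$. By \eqref{eq:osc}, the function $\omega_g|\psi|$ is at most $1+\theta$ on $D_g$, is at most $1/2$ there if $g\notin\Sigma$, and is at least $1-\theta$ there if $g=g_*$. Raising to the power $\ell$ gives (i) and (ii). Finally, for $|z|\le2$ and any node $g$, we have $|\psi(z)|\le(1+4/b)^d\psi^\sharp(g)\le K^{3d}/\omega_g$. This gives (iv).
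\end{proof}

\begin{lemma}\label{lem:extract}
Assume \textup{(A1)} and \textup{(A2)}. Let $\phi,g_*$ be as in Lemma~\ref{lem:filter}, with $\eps_0<\bar\delta\le1$. Suppose $|J'|\le100s$ and
\[
Z_\nu=F_\nu'+O_K(\tau),\qquad F'_\nu=\sum_{j\in J'}\lambda_j^\nu\phi(\lambda_j)M_j\qquad(\nu=0,1).
\]
If some $j\in J'$ has $|\lambda_j-g_*|\le h$, then test \eqref{eq:accept} accepts. Whenever it accepts, there is a $j$ with $|\lambda_j-g_*|\le3h$ for which both $|\widehat\lambda-\lambda_j|$ and $\|\widehat M-M_j\|_F$ are at most $h\delta_{g_*}$.
\end{lemma}

\begin{proof}
Let $|z|\le3$ be at distance at least $h$ from the spectrum. Then $G(z)=(z-A)F_0'+O_K(\tau)$. We have $H(z)=\Theta Z_0$, where $\Theta$ minimizes
\[
\|\Theta G(z)-Z_0\|_F^2+\tau^2\|\Theta\|_F^2 .
\]
Comparison with $(z-A)^{-1}$ shows that the minimum is $\lesssim\tau^2$. Hence $\|\Theta\|_F\lesssim1$ and
\[
\Theta(z-A)F_0'=F_0'+O_K(\tau).
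\]
Multiply on the right by $\Theta'=B_{J'}^\dagger\diag((z-\lambda_j)^{-1})_{j\in J'}B_{J'}$. By (A2), $\|\Theta'\|\lesssim1$ and $F_0'\Theta'=(z-A)^{-1}F_0'$. We obtain
\begin{equation}\label{eq:resolvent}
H(z)=\sum_{j\in J'}\frac{\phi(\lambda_j)M_j}{z-\lambda_j}+O_K(\tau).
\end{equation}
The error does not depend on the sizes of the $\phi(\lambda_j)$, which may be exponentially large.

Call $\varrho$ \emph{safe} if the circle $|z-g_*|=\varrho$ is at distance at least $h$ from the spectrum. At most one eigenvalue lies in $D_{g_*}$, so at least one of $2h$ and $4h$ is safe. Both are safe if an eigenvalue lies within $h$ of $g_*$. For $\nu=0,1$,
\[
\frac1N\sum_{\zeta^N=\varrho^N}\frac{\zeta^{\nu+1}}{\zeta-x}=\frac{x^\nu}{1-(x/\varrho)^N}.
\]
For safe $\varrho$, each ratio $|\lambda_j-g_*|/\varrho$ is at most $3/4$ or at least $5/4$. By (iv) and the choice of $N$, we have $(4/5)^N|\phi(\lambda_j)|\le\tau$. So \eqref{eq:resolvent} gives
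\begin{equation}\label{eq:moment}
\Phi_\nu(\varrho)=(\lambda_j-g_*)^\nu\phi(\lambda_j)M_j+O_K(\tau)
\end{equation}
if the circle encloses some $\lambda_j$ with $j\in J'$, and $\Phi_\nu(\varrho)=O_K(\tau)$ otherwise. In the first case, (i) gives $\|\phi(\lambda_j)M_j\|_F\ge K^{-2}/(2\delta_{g_*})$. The first assertion follows.

Now suppose the test accepts. Then $\|\Phi_0(\varrho)\|_F\ge2\sqrt\tau$ for a safe $\varrho$. That circle therefore encloses some $\lambda_j$ with $j\in J'$, and $|\lambda_j-g_*|\le3h$. By \eqref{eq:accept}, formula \eqref{eq:moment} holds for $\Phi_\nu(2h)$ with error $O_K(\sqrt\tau)$. Hence $|\widehat\lambda-\lambda_j|\lesssim\sqrt\tau\,\delta_{g_*}$.

By (i) and Cauchy's estimate, $|\phi(\lambda_j)/\phi(\widehat\lambda)-1|\le4|\widehat\lambda-\lambda_j|/h$. Thus $\|\widehat M-M_j\|_F\lesssim\sqrt\tau\,\delta_{g_*}$ as well. Both errors are at most $h\delta_{g_*}$ by the choice of $C_1$.
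\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We maintain the following invariant. Each $j\in[n]$ has a \emph{home} node $g$, of one of two kinds:
\begin{itemize}[leftmargin=2em]
\item $g$ is open, $\delta_g=1$, and $|g-\lambda_j|\le h$;
\item $g$ is found, $|g-\lambda_j|$ and $\|\widehat M_g-M_j\|_F$ are at most $\delta_g\le h$, and no open node is within $9h$ of $\lambda_j$.
\end{itemize}
Moreover, every found node is a home. Initially the home of $j$ is a nearest lattice point. Distinct indices have distinct homes, since the eigenvalues are $1/K$-separated.

Consider one round. Let $J$ be the set of indices with home in $\Sigma$, and put $F_\nu=\sum_{j\in J}\lambda_j^\nu\phi(\lambda_j)M_j$.

\emph{Step 1: the filtered data.} We claim that
\begin{equation}\label{eq:filtered}
Y^{(\nu)}=P_\Omega F_\nu+O_K(\tau^4).
\end{equation}
An index with an open home outside $\Sigma$ contributes $O_K(\tau^4)$ by (ii). An index with a found home $g\notin\Sigma$ contributes $\lambda_j^\nu\phi(\lambda_j)M_j-g^\nu\phi(g)\widehat M_g$. By Cauchy's estimate, this has norm $\lesssim\delta_g\max_{D_g}|\phi|\le\tau^4$. By (iv), the coefficients of $\phi$ are at most $K^{3T}/\eps_0$ in modulus. The noise therefore contributes $O_K(K^{-T})$, and $K^{-T}\le\tau^4$.

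We also record a consequence of (A3). Let $F$ be a real combination of at most $100s$ modes, and let $Z$ be a completion of $Y=P_\Omega Y$ with least nuclear norm. Since $F+Y-P_\Omega F$ is also a completion,
\begin{equation}\label{eq:stable}
\|Z-F\|_F\lesssim\|Y-P_\Omega F\|_F .
\end{equation}

\emph{Step 2: few rounds fail.} Suppose $|J|\le s$. Then $\Sigma$ contains at most $s$ found nodes, and $\re F_\nu$ and $\im F_\nu$ are combinations of at most $2s$ modes. By \eqref{eq:filtered} and \eqref{eq:stable}, each completion has $\sigma_{2s+1}\lesssim\tau^4$, so the round does not fail.

A failed round therefore has $|J|>s$. The eigenvalue separation then excludes the second alternative in (iii). So the round doubles the weights of more than $s$ homes and multiplies $W$ by at most $1+16/d$. By Step 3 below, other rounds neither increase $W$ nor decrease the weight of a home. Initially $W\le K^9$. After $f$ failures,
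\[
fs\le\sum_j\log_2w_{\mathrm{home}(j)}\le n\log_2W\le9n\log_2K+\frac{24nf}d\le9n\log_2K+\frac{fs}2 .
\]
Hence $f\le18n\log_2K/s$.

\emph{Step 3: the other rounds are correct.} Suppose the round does not fail. Write $F_\nu=F_\nu^{\rm f}+F_\nu^{\rm o}$, according to whether the homes are found or open. Then $\re F^{\rm f}_\nu$ is a combination of at most $2s$ modes. By (i), the coefficients of $\re F_\nu^{\rm o}$ are at most $2$ in modulus.

Let $\widetilde Z$ be the best approximation of $\re Z_\nu$ of rank at most $2s$. By \eqref{eq:filtered} and the test in the algorithm, $\re F^{\rm o}_\nu$ is entrywise within $2\tau^2$ of $\widetilde Z-\re F_\nu^{\rm f}$ on $\Omega$. The latter matrix has rank at most $4s$. By (A4), at most $40s$ coefficients of $\re F_\nu^{\rm o}$ exceed $\tau$ in modulus. Discarding the others shows that $\re F_\nu$ is within $O_K(\tau)$ of a real combination of at most $42s$ modes. Now \eqref{eq:stable} gives $\re Z_\nu=\re F_\nu+O_K(\tau)$. The same argument applies to the imaginary parts.

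Let $J'\subseteq J$ consist of the indices that have a found home or satisfy $|\phi(\lambda_j)|>2\tau$. The coefficient counts for $\re F_0^{\rm o}$ and $\im F_0^{\rm o}$ give $|J'|\le81s$. Thus Lemma~\ref{lem:extract} applies.

If $g_*$ is the home of $j$, then $j\in J'$ by (i), and the test accepts. So a home is never deleted. Upon acceptance, let $j$ be the index given by Lemma~\ref{lem:extract}. The merged nodes include $g_*$ and the home of $j$, and no other home. We make the new node the home of $j$, and the invariant is preserved.

\emph{Step 4: termination.} A non-failing round with $g_*$ open removes an open node, so there are at most $K^9$ such rounds. By the invariant, such a round never alters an existing found node.

A non-failing round with $g_*$ found multiplies the uncertainty of that home by $h$. By (i) and (iv), such a round requires $\delta_{g_*}\ge\bar\delta K^{-3T}/2>\eps_0K^{-3T}/2$. So there are $O(T+\log(1/\eps_0))$ such rounds for each $j$. Together with Step 2, this bounds the number of operations.

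At termination no node is open. The $n$ found nodes give all eigenvalues and modes to accuracy $\eps_0$. Hence $\widehat R=R\Delta+O_K(\eps_0)$ for a diagonal matrix $\Delta$ with $\|\Delta\|,\|\Delta^{-1}\|\lesssim1$. The error bound follows.
\end{proof}

\section{Proofs for random sensors}

We use two standard facts about a standard Gaussian $b\times a$ matrix $\Gamma$. First \cite{DS}, if $b\ge16a$, then
\begin{equation}\label{eq:gauss}
\Pr\{\sigma_{\min}(\Gamma)<\sqrt b/2\}\le e^{-b/32},
\end{equation}
and for $b\ge a$ we have $\|\Gamma\|\le3\sqrt b$ with probability at least $1-e^{-b/2}$. Second \cite{SST}, if $a=b$, then $\Pr\{\sigma_{\min}(\Gamma)\le t/\sqrt a\}\le Ct$.

For a reduced singular value decomposition $F=L\Delta O^*$, write $\sgn F=LO^*$. Although the coefficients of a combination of modes may have any dynamic range, the possible sign matrices have small metric entropy.

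\begin{lemma}\label{lem:net}
Under \textup{(A1)} and \textup{(A2)}, the matrices $\sgn F$, where $F$ ranges over all combinations of at most $100s$ modes, can be covered by $K^{Cs}$ sets of Frobenius diameter at most $K^{-2}$.
\end{lemma}

\begin{proof}
We begin with a relative perturbation bound in the style of \cite{Li}. Suppose $F$ and $F'$ have the same column space and the same row space, and
\[
F'-F=FE_1+E_2F'=F'E_3+E_4F .
\]
We claim that
\begin{equation}\label{eq:polar}
\|\sgn F'-\sgn F\|_F\le\textstyle\sum_{a=1}^4\|E_a\|_F .
\end{equation}
Write $F=L\Delta O^*$ and $F'=L'\Delta'O'^*$, and put $X=L^*L'-O^*O'$. Then $\|X\|_F$ equals the left side of \eqref{eq:polar}, and
\begin{align*}
\Delta X+X\Delta'&=L^*(F'-F)O'-\bigl(L'^*(F'-F)O\bigr)^*\\
&=\Delta\,(O^*E_1O'-L^*E_4^*L')+(L^*E_2L'-O^*E_3^*O')\,\Delta' .
\end{align*}
Solving for each entry of $X$ gives \eqref{eq:polar}.

Fix the support $J$, so that $F=R_J\diag(\alpha)B_J$ with all $\alpha_j\ne0$. For diagonal $D$,
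\begin{equation}\label{eq:mult}
R_JD\diag(\alpha)B_J=(R_JDR_J^\dagger)F=F(B_J^\dagger DB_J),
\end{equation}
and both multipliers have norm $\lesssim\|D\|$. By \eqref{eq:polar}, changing the coefficients by a relative amount $\theta<1$ changes $\sgn F$ by $O_K(\theta)$.

Next suppose $F=F_1+F_2$ splits the support so that each coefficient in $F_1$ is at least $\Lambda$ times as large in modulus as each coefficient in $F_2$. Put $\Pi=F_1F_1^\dagger$, $\Pi'=F_1^\dagger F_1$ and
\[
F^\flat=F_1+(I-\Pi)F_2(I-\Pi').
\]
This matrix has the same column and row spaces as $F$, and
\[
F-F^\flat=(F_2F_1^\dagger)F_1+F_1\bigl(F_1^\dagger F_2(I-\Pi')\bigr),\qquad\|F_2\|\,\|F_1^\dagger\|\lesssim1/\Lambda .
\]
We have $F_1=\Pi F^\flat=F^\flat\Pi'$. By \eqref{eq:mult}, $F_1$ is also a left multiple and a right multiple of $F$, with multipliers of norm $\lesssim1$. Thus \eqref{eq:polar} gives $\sgn F=\sgn F^\flat+O_K(1/\Lambda)$. The two summands of $F^\flat$ have orthogonal column spaces and orthogonal row spaces. So $\sgn F^\flat$ does not change when $F_1$ is multiplied by a positive number.

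Sort the $|\alpha_j|$. By the preceding paragraph, every ratio of consecutive terms that exceeds $\Lambda$ can be reduced to $\Lambda$, at a total cost of $O_K(1/\Lambda)$ in $\sgn F$. After a global rescaling, $1\le|\alpha_j|\le\Lambda^{100s}$ for all $j\in J$. Now round each $\log\alpha_j$ to a square grid of mesh $1/\Lambda$. Taking $\Lambda$ to be a large fixed power of $K$ gives $K^{Cs}$ grid points for each of the at most $(n+1)^{100s}$ supports.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conditions}]
All four conditions persist when $\Omega$ is enlarged. Write $R=QR_\circ$, where $R_\circ$ diagonalizes $A_\circ$, and put $U_\circ=Q^\top U$. Then $U_\circ$ is Gaussian and independent of $Q$. Hence $B=R_\circ^{-1}U_\circ V^\top$ is independent of $Q$.

\emph{Conditions \textup{(A1)} and \textup{(A2)}.} With probability $1-O(K^{-2})$, we have $\|X_0\|\le9\sqrt{nm}\le K$, and every set $\Omega^k=\{i:(k,i)\in\Omega\}$ has at least $pm/2$ elements.

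Fix $k$ and a set $J$ with $|J|\le100s$. The real and imaginary parts of the rows of $R_\circ^{-1}$ indexed by $J$ span a subspace of dimension at most $200s$. Apply \eqref{eq:gauss} to $U_\circ^\top$ on this subspace, and then to the rows of $V$ in $\Omega^k$ on its image. Since $r$ and $pm$ are at least $C_2s\log K$, a union bound gives, with probability $1-O(K^{-2})$,
\begin{equation}\label{eq:kruskal}
\sigma_{\min}(B_{J,\Omega^k})\ge1/K\qquad\text{for all $k$ and all }|J|\le100s .
\end{equation}
Here $B_{J,\Omega^k}$ consists of the columns of $B_J$ in $\Omega^k$, and it has full row rank. This implies (A2).

\emph{Condition \textup{(A3)}.} For a real partial isometry $E$, let $\Pc_E^\perp Z=(I-EE^\top)Z(I-E^\top E)$ and $\Pc_E=\mathrm{Id}-\Pc_E^\perp$. Say that $E$ is \emph{$(a,b,c)$-certified} if
\[
\|P_\Omega\Pc_EZ\|_F\ge a\sqrt p\,\|\Pc_EZ\|_F\qquad\text{for all }Z,
\]
and there is a matrix $G=P_\Omega G$ with
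\[
\|\Pc_EG-E\|_F\le b\sqrt p,\qquad\|\Pc_E^\perp G\|\le c .
\]
Call $E$ \emph{strong} if it is $(\frac12,\frac1{100},\frac14)$-certified, and \emph{weak} if it is $(\frac14,\frac1{20},\frac12)$-certified. In either case $\|G\|\le2$. We proceed in four steps.

(1) \emph{If $E=\sgn F$ is weak, the inequality in \textup{(A3)} holds for $F$.} Let $D=Z-F$. The subgradient inequality for the nuclear norm gives
\begin{align*}
\|Z\|_*-\|F\|_*&\ge\langle E,D\rangle+\|\Pc_E^\perp D\|_*\\
&\ge-2\sqrt n\,\|P_\Omega D\|_F-\tfrac{\sqrt p}{20}\|\Pc_ED\|_F+\tfrac12\|\Pc_E^\perp D\|_* .
\end{align*}
Also $\frac{\sqrt p}4\|\Pc_ED\|_F\le\|P_\Omega D\|_F+\|\Pc_E^\perp D\|_*$. Combining these two bounds, and using $p\ge1/n$, gives (A3) with the constant $50n\le K$.

(2) \emph{A partial isometry $E'$ within Frobenius distance $\xi=\sqrt p/300$ of a strong $E$ is weak.} We have $\|(\Pc_{E'}-\Pc_E)Z\|_F\le4\xi\|Z\|$ for all $Z$. Keeping the same $G$, we get
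\[
\|\Pc_{E'}G-E'\|_F\le\sqrt p/100+9\xi,\qquad\|\Pc^\perp_{E'}G\|\le1/4+8\xi .
\]
If $Z=\Pc_{E'}Z$ and $\|Z\|_F=1$, then $\|P_\Omega Z\|_F\ge\frac12\sqrt p\,(1-4\xi)-4\xi\ge\sqrt p/4$.

(3) \emph{Most partial isometries are strong.} This is the standard golfing argument. Let $E$ be a Haar-distributed partial isometry of rank $u\le100s$, independent of $\Omega$. Since $s\ge\log K$, with probability $1-K^{-10}$ we have
\[
\max_{k,i}\|\Pc_E(e_ke_i^\top)\|_F^2\le Cs/m,\qquad\|E\|_\infty^2\le Cs\log K/(nm).
\]
Write $\Omega$ as a union of $a_0=\lceil2\log_2K\rceil$ independent Bernoulli patterns of rate $p'\ge p/a_0$. Let $\mathcal R_a$ be $1/p'$ times the projection onto the $a$th pattern. For fixed $Z=\Pc_EZ$, the scalar and matrix Bernstein inequalities give the following three bounds with probability $1-K^{-10}$ (see \cite[Section~3]{Recht}):
\begin{gather*}
\|\Pc_E-\Pc_E\mathcal R_a\Pc_E\|_{F\to F}\le\tfrac12,\qquad\|Z-\Pc_E\mathcal R_aZ\|_\infty\le\tfrac12\|Z\|_\infty,\\
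\|\mathcal R_aZ-Z\|\le C\sqrt{n\log K/p'}\;\|Z\|_\infty .
\end{gather*}
The first bound also holds for $P_\Omega/p$, which gives the required lower bound on $\|P_\Omega\Pc_EZ\|_F$. Set $E_0=E$, $E_a=E_{a-1}-\Pc_E\mathcal R_aE_{a-1}$ and $G=\sum_{a=1}^{a_0}\mathcal R_aE_{a-1}$. Then
\[
\|\Pc_EG-E\|_F\le2^{-a_0}\sqrt n\le\frac{\sqrt p}{100},\qquad\|\Pc_E^\perp G\|\le C\sqrt{\frac{s\log^2K}{p'm}}\le\frac14 .
\]
So $E$ is strong with probability at least $1-K^{-8}$. By Markov's inequality, with probability $1-K^{-2}$ the pattern $\Omega$ has the following property: for each $u\le100s$, the strong partial isometries have at least half of the Haar measure in rank $u$. Fix such an $\Omega$.

(4) \emph{Uniformity.} Write $V=Q'V_\circ$, with $Q'$ Haar distributed on $O(m)$ and $V_\circ$ an independent Gaussian matrix. The modes are $QM_j^\circ Q'^\top$, where the $M_j^\circ$ are the modes of $(A_\circ,U_\circ V_\circ^\top)$. Conditions (A1) and (A2) are unaffected by $Q$ and $Q'$, so we condition on $U_\circ,V_\circ$ satisfying them. Apply Lemma~\ref{lem:net} to the $M_j^\circ$. From each covering set, choose the sign of one real combination, if the set contains one.

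Let $E$ be one of these representatives, and let $f(Q,Q')$ be the Frobenius distance from $QEQ'^\top$ to the strong partial isometries. This function is $\sqrt2$-Lipschitz. By \cite[Theorem~5.17]{Meckes}, such a function on $SO(n)\times SO(m)$ deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2}$. The law of $QEQ'^\top$ is the same on each component of $O(n)\times O(m)$, because the rank of $E$ is less than $m$. Since $f=0$ with probability at least $1/2$, its mean is $O(m^{-1/2})$. Therefore
\[
\Pr\{f\ge\sqrt p/600\}\le2e^{-c'pm}.
\]
As $pm=C_2s\log^3K$, we may take a union bound over the $K^{Cs}$ representatives. Since $K^{-2}\le\sqrt p/600$, steps (2) and (1) give (A3) with probability $1-O(K^{-2})$.

\emph{Condition \textup{(A4)}.} Condition on $\Omega,U_\circ,V$ satisfying (A1) and \eqref{eq:kruskal}, so that only $Q$ is random. We discretize the possible violations $(\alpha,Z)$ in a way that does not depend on $Q$.

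The vector $\alpha$ has $n$ real parameters, since $F$ is real. Round them to a grid of mesh $\tau^2K^{-5}$, obtaining $\alpha'$ and a real matrix $F'=\sum_j\alpha'_jM_j$. There are at most $(K^6\tau^{-2})^n$ choices of $\alpha'$. We have $\|F'-F\|_\infty\le\tau^2$, and more than $40s$ of the $|\alpha_j'|$ exceed $\tau/2$.

The entries of $P_\Omega Z$ are at most $K^5$ in modulus. Partition $\R^\Omega$ into half-open cubes of side $\tau^2$. Write $Z$ as a product of two factors with $v=4s(n+m)\le8sn$ entries in total. The cube containing $P_\Omega Z$ is determined by the signs of at most $K^8\tau^{-2}$ quadratic polynomials in these entries. By Warren's theorem, in the form of \cite[Proposition~5.5]{Alon}, $M\ge v$ quadratic polynomials in $v$ variables have at most $(16eM/v)^v$ sign patterns. Hence there are at most $(K^9\tau^{-2})^{9sn}$ pairs consisting of an $\alpha'$ and a cube.

Fix one pair, and let $Z'$ be the center of the cube. A violation requires $|F'_{ki}-Z'_{ki}|\le4\tau^2$ on $\Omega$. Let $q_k^\top$ be row $k$ of $Q$. Row $k$ of $F'$, restricted to $\Omega^k$, equals $q_k^\top L_k$, where
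\[
L_k=R_\circ\diag(\alpha')B_{[n],\Omega^k}.
\]
This is a real matrix, and \eqref{eq:kruskal} gives $\sigma_{40s}(L_k)\ge\tau/(2K^2)$. A violation therefore confines the projection of $q_k$ onto a fixed subspace of dimension $40s$ to a fixed ball of radius $K^3\tau$. This projection has density at most $n^{20s}$. So the event has probability at most $(K^4\tau)^{40s}$.

The rows of $Q$ are dependent, but the Brascamp--Lieb inequality on the orthogonal group \cite[Proposition~11]{BCLM} states that
\[
\mathbb E\prod_kf_k(q_k)\le\prod_k\bigl(\mathbb Ef_k(q_k)^2\bigr)^{1/2}
\]
for nonnegative functions $f_k$. It is proved for $SO(n)$ and holds equally on the other component of $O(n)$. Thus all $n$ row events occur with probability at most $(K^4\tau)^{20sn}$. Summing over the pairs, (A4) fails with probability at most $(K^{161}\tau^2)^{sn}\le K^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
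For large $C$, the hypotheses give $T\ge\ell$, $r\ge C_2s\log K$, and $|\Omega_i|\ge2pn$ for $i\le m_0$, where $p=C_2s\log^3K/m_0$. In a Bernoulli pattern of rate $p$ on $[n]\times[m_0]$, every column has at most $2pn$ elements with probability $1-K^{-2}$. Adding random elements to each column couples this pattern inside ours.

Theorems~\ref{thm:conditions} and \ref{thm:det} therefore recover $A$ and the first $m_0$ columns of $X_0$ with error $O_K(\eps_0)$, provided $\eta\le\eps_0K^{-4T}$. With probability $1-O(K^{-2})$, these columns form a matrix with $\sigma_r\gtrsim1$, by the bound for square Gaussian matrices. So the top $r$ left singular vectors of the estimate form a matrix $\widehat U=U'+O_K(\eps_0)$, where the columns of $U'$ are an orthonormal basis of $\operatorname{range}(U)$.

For $i>m_0$, let $\mathcal O_i$ have block rows $S_iA^t$, $0\le t\le T$. We show that
\begin{equation}\label{eq:obs}
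\sigma_{\min}(\mathcal O_iU')\gtrsim K^{-3T}\qquad(i>m_0)
\end{equation}
with probability $1-O(K^{-2})$.

Put $s_0=\lceil16r/d\rceil=O(\lceil r/T\rceil\log K)$. The restriction of $Q$ to a fixed real subspace of dimension at most $2s_0$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. Since $|\Omega_i|$ is at least a large multiple of $s_0\log K$, inequality \eqref{eq:gauss} and a union bound give
\[
\sigma_{\min}(S_iR_J)\gtrsim1\qquad\text{for all $i>m_0$ and }|J|\le s_0 .
\]

Now let $x=R\xi$, where $\xi\in\mathbb C^n$ is supported on $[r]$ and $\|\xi\|_\infty=1$. Apply Lemma~\ref{lem:filter} to the nodes $\lambda_j$ with $\xi_j\ne0$, using uncertainties $|\xi_j|$ and unit weights. By (iii) and the eigenvalue separation, $|\Sigma|\le s_0$. By (i) and (ii), $\phi(A)x=R_J\xi'+O_K(\tau^4)$ with $|J|\le s_0$ and $\|\xi'\|\ge1/2$. Hence $\|S_i\phi(A)x\|\gtrsim1$.

By (iv), the coefficients of $\phi$ are at most $K^{3T}$ in modulus, so $\|\mathcal O_ix\|\gtrsim K^{-3T}$. It follows that $\sigma_r(\mathcal O_i)\gtrsim K^{-3T}$. Since $U$ is independent of $\mathcal O_i$, its projection onto the top $r$ right singular vectors of $\mathcal O_i$ is a square Gaussian matrix. Its least singular value is $\gtrsim1$ except with probability $K^{-3}$. This proves \eqref{eq:obs}.

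Let $\widehat{\mathcal O}_i$ be formed from $\widehat A$, and let $y^{(i)}$ stack the observations of trajectory $i$. Set
\[
\widehat x_0^{(i)}=\widehat U(\widehat{\mathcal O}_i\widehat U)^\dagger y^{(i)}.
\]
Working in the eigenbasis of $A$ shows that $\widehat A^t=A^t+O_K(\eps_0)$ for $t\le T$. Choose $\eps_0=\eps K^{-3T-C'}$ with a large absolute constant $C'$. By \eqref{eq:obs}, the error in $\widehat x_0^{(i)}$ is $O_K(K^{3T}\eps_0)$, so the total error is at most $\eps$. The noise condition $\eta\le\eps_0K^{-4T}$ holds for large $C$. The failure probabilities sum to $O(K^{-2})$, which is at most $1/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\|A_\circ\|\le1/2$ and $0<\gamma\le1/8$. By \cite[Theorems~1.6 and~1.7]{BGKS}, with probability $1-O(1/n)$ the matrix $A_\circ+\gamma\Gamma$ has eigenvalue gaps at least $(\gamma/n)^{O(1)}$ and eigenvector condition number at most $(n/\gamma)^{O(1)}$. Its norm is at most one except with exponentially small probability. In case (b), $A$ has the law of $Q(A_\circ+\gamma\Gamma)Q^\top$, so Theorem~\ref{thm:main} applies after conditioning on $\Gamma$.

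For (a), apply the same bounds to $\Gamma/8$. Rescaling this matrix to spectral radius $\gamma$ multiplies the gaps by at least $\gamma$. It preserves the eigenvectors and the orthogonal invariance of the law.
\end{proof}

\end{document}
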